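\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\U{\mathcal{U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\title{Active Ranking using Randomly Ordered Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the problem of ranking $n$ known points of $\R^d$ by their distance from an unknown reference point. The main theorem of Jamieson and Nowak asserts that their algorithm identifies a uniformly random such ranking with at most $\lceil 2da\rceil\log_2 n$ pairwise comparisons on average, where $a$ does not depend on $n$. We show that the theorem is false as stated: already for $d=1$, the algorithm can request order $\log^2 n$ comparisons. We then give a short, elementary proof of the same inequality, for every configuration in general position, after one change to the algorithm: it shuffles the pairs instead of the objects. Our constant is $a=355^d$. Some dependence on $d$ is unavoidable, since we exhibit configurations on which every algorithm needs $\Omega(d^2\log n)$ comparisons on average. We do not determine the optimal growth of $a$.
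\end{abstract}

\section{Introduction}

This paper concerns the number of pairwise comparisons needed to learn a ranking
\[
\theta_{\sigma(1)}\prec\theta_{\sigma(2)}\prec\dots\prec\theta_{\sigma(n)}
\]
of $n$ objects. Without further structure, order $n\log n$ comparisons are necessary. If the objects are points of $\R^d$ ranked by distance from a reference point, there are at most $n^{2d}$ rankings, and one may hope for a cost logarithmic in $n$.

Jamieson and Nowak \cite{jn} stated such a bound for a uniformly random ranking. Their argument rests on the claim that the ranking induced on a random subset of the objects is again uniform, which Bodini \cite{bodini} has shown to be false. In geometric terms, a uniformly random \emph{cell} of a hyperplane arrangement does not stay uniform when hyperplanes are deleted at random. A uniformly random \emph{vertex} does stay uniform, provided its own $d$ hyperplanes are kept. Our proof combines this observation with one count of vertices.

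\subsection{Problem statement}

Write $q_{i,j}$ for the query ``is $\theta_i\prec\theta_j$?'', and let $N=\binom n2$. We use the two assumptions of \cite{jn}.

\textbf{A1 Embedding:} The objects $\theta_1,\dots,\theta_n$, $n\ge2$, are known points of $\R^d$ in general position (see Section~\ref{geometry}). The unknown ranking $\sigma$ lists them by increasing distance from some point $r_\sigma\in\R^d$, without ties. The set of rankings that arise in this way is $\Sigma_{n,d}$.

\textbf{A2 Consistency:} All queries are answered according to $\sigma$.

\begin{definition}
A query is \emph{ambiguous} if two rankings in $\Sigma_{n,d}$ agree with all labels obtained so far but answer it differently.
\end{definition}

\begin{definition}
Let $M_n(\sigma)$ be the number of labels that an algorithm requests before it identifies $\sigma$. We write $\E_\pi[M_n]$ for its mean over the algorithm's randomness and over $\sigma\sim\pi$, and $\U$ for the uniform distribution on $\Sigma_{n,d}$.
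\end{definition}

The \emph{insertion algorithm} of \cite{jn} takes the objects in random order. It compares each new object with the earlier ones, either in their order of arrival or by binary search, and requests only the ambiguous labels. For this algorithm, \cite[Theorem 3]{jn} asserts that
\begin{equation}\label{claim}
\E_\U[M_n]\le\lceil 2da\rceil\log_2 n
\end{equation}
with $a$ independent of $n$. It adds that $\E_\pi[M_n]\le c\,\E_\U[M_n]$ whenever $\max_\sigma\pi_\sigma\le c/|\Sigma_{n,d}|$.

Our main result, Theorem~\ref{main}, proves both assertions for the algorithm of Figure~\ref{alg}, for all $n$, all $d$ and all configurations satisfying \textbf{A1}. It departs from the advertised $O(d\log n)$ bound in two ways.
\begin{itemize}
\item \emph{The queries are examined in a different order.} A change is necessary, because the insertion algorithm violates \eqref{claim} for every $a$ (Theorem~\ref{insertion}).
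\item \emph{The constant $a$ depends on $d$.} This is necessary for every algorithm (Theorem~\ref{lower}). However, that theorem forces only linear growth in $d$, and our constant is exponential.
\end{itemize}
The whole proof of Theorem~\ref{main} is in Sections~\ref{counting} and~\ref{analysis}. It uses no cited result and neither of the two negative results.

\begin{figure}[ht]
\centering
\fbox{\parbox{3.9in}{
\underline{\textbf{Query Selection by Random Pairs}}\\[4pt]
list the $N$ pairs of objects in uniformly random order\\
\textbf{for} each pair $\{i,j\}$ on the list\\
\hspace*{1.5em}\textbf{if} $q_{i,j}$ is ambiguous, request its label\\
\hspace*{1.5em}\textbf{else} record the label that the earlier ones force\\
return the ranking given by the $N$ labels}}
\caption{The modified algorithm. Its output is always correct, and each test for ambiguity is a linear feasibility problem.}
\label{alg}
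\end{figure}

\section{Motivation and related work}

The closest work is that of Bodini \cite{bodini}. He proves an $O(\log n)$ bound for the insertion algorithm when the objects are drawn independently, either uniformly from a sphere or from a density bounded above and below on a convex body. His analysis uses tail estimates for a polar polytope, and a Poisson limit gives the exact leading constant. This constant can grow like $d^{3/2}$, so $a$ cannot be absolute for procedures that insert the objects in random order. Theorem~\ref{insertion} rules out a constant depending on $d$ as well for the algorithm of \cite{jn}, and Theorem~\ref{lower} rules out an absolute constant for all algorithms. Like Bodini, we replace a cell by one of its vertices. We know of no earlier valid proof of a logarithmic bound for all configurations in general position when $d\ge2$.

Requesting only the undetermined labels of a random sequence is the selective sampling rule of Cohn, Atlas and Ladner \cite{cal}. Kumar, Singla, Yue and Chen \cite{kumar} apply it to the hyperplanes of a general arrangement, so the rule in Figure~\ref{alg} is not new. Extending \cite{jn}, they state a $\Theta(d\log n)$ average bound. Appendix~\ref{lowerproof} shows that their constant cannot be absolute either.

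Our count of vertices, Lemma~\ref{zone}, is a case of the zone theorem, due to \cite{cgl,eos} in the plane and to Edelsbrunner, Seidel and Sharir \cite{ess} in general. We prove it in full. The deletion recurrence is that of \cite{ess} (see \cite{saxena} for $d=3$). We need it only for two-dimensional faces, and we replace Euler's relation by the highest-or-lowest-vertex argument of Seidel \cite{seidelubt}. The conditioning in Lemma~\ref{prob} is an instance of backwards analysis \cite{seidelback}.

Theorem~\ref{lower} builds on the familiar difficulty of finding a short interval by label queries (cf.\ \cite{dasgupta}). Rankings defined by polynomials are also used for lower bounds, in a different query model, by Alon, Moran and Moran \cite{amm}.

\section{Geometry of rankings and limits on query complexity}\label{geometry}

The query $q_{i,j}$ asks on which side of the perpendicular bisector of $\theta_i$ and $\theta_j$ the reference lies. The rankings in $\Sigma_{n,d}$ therefore correspond to the open cells into which the $N$ bisectors divide $\R^d$.

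By \emph{general position} we mean that the objects are distinct and that the bisectors of any $d$ disjoint pairs meet in a single point, which lies on no other bisector. Generic configurations have this property (Appendix~\ref{generic}).

\subsection{Counting rankings}\label{counting}

A crude lower bound is all that we need.

\begin{lemma}\label{count}
Assume \textbf{A1} and $n\ge 2d$. Then $|\Sigma_{n,d}|\ge e^{-2d}\binom Nd$.
\end{lemma}

\begin{proof}
Call a generic direction vertical. Each set of $d$ disjoint pairs gives a point on exactly $d$ bisectors, and this is the unique lowest point of the closure of one of the $2^d$ cells around it. Different sets give different points, hence different cells. Since $n(n-1)\cdots(n-k+1)\ge(n!)^{k/n}\ge(n/e)^k$,
\[
|\Sigma_{n,d}|\ \ge\ \frac{n(n-1)\cdots(n-2d+1)}{2^d\,d!}\ \ge\ e^{-2d}\,\frac{(n^2/2)^d}{d!}\ \ge\ e^{-2d}\binom Nd. \qedhere
\]
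\end{proof}

\subsection{A lower bound for all algorithms}

Counting bits suggests a cost of about $2d\log_2 n$. The next theorem, proved in Appendix~\ref{lowerproof}, shows that the cost can be larger by a factor of order $d$.

\begin{theorem}\label{lower}
For every $d\ge2$ and all sufficiently large $n$, there is a configuration satisfying \textbf{A1} on which every algorithm that always identifies the ranking has
$\E_\U[M_n]\ge\frac1{100}\,d(d-1)\ln n$.
\end{theorem}

\subsection{Inefficiency of inserting objects}

\begin{theorem}\label{insertion}
Let $d=1$ and $\theta_j=2^j$. Then \textbf{A1} holds, and both versions of the insertion algorithm have $\E_\U[M_n]\ge(\frac12-o(1))\ln^2n$.
\end{theorem}

\begin{proof}
The bisector of objects $i<j$ is the point $2^{i-1}+2^{j-1}$. These points are distinct and are ordered lexicographically by $(j,i)$. Given $\sigma$, let $t$ be the largest index such that all bisectors among objects $1,\dots,t$ lie to the left of $r_\sigma$. All but a fraction $o(1)$ of the $N+1$ rankings have $n/\ln n\le t<n$. Fix such a ranking. Every bisector involving an object of index above $t+1$ lies to the right of $r_\sigma$. Apart from object $t+1$, the ranking is therefore $t,t-1,\dots,1,t+2,\dots,n$.

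Consider only the arrivals of objects $1,\dots,t+1$, and let $1\le s\le t$. With probability $\frac1{s+1}-\frac1{t+1}$, the $(s+1)$st arrival $j$ exceeds its $s$ predecessors and is not $t+1$. In that event, the comparison of $j$ with a predecessor $i$ is ambiguous whenever $i$ exceeds all predecessors already compared with $j$. Indeed, every bisector examined so far lies to the left of this one or to the right of $r_\sigma$.

A scan in order of arrival meets the $s$ predecessors in uniformly random order, so it finds $1+\frac12+\dots+\frac1s$ such $i$ in expectation. For binary search, $j$ belongs at the head of a list that begins with the $s$ predecessors in decreasing order. The search therefore probes at least $\log_2s-O(1)$ of them, in increasing order. In both cases the expected number of requests is at least
\[
\sum_{s=1}^{t}\Big(\frac1{s+1}-\frac1{t+1}\Big)\big(\ln s-O(1)\big)=\tfrac12\ln^2t-O(\ln t). \qedhere
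\]
\end{proof}

\section{Analysis of the sequential algorithm with random pairs}\label{analysis}

We first show that a hyperplane sees only a fraction $O(1/m)$ of the vertices formed by $m$ others, for fixed $d$. This bounds the chance that the $k$th query is ambiguous by $O(1/k)$, and the theorem follows by summing over $k$.

\subsection{Vertices visible from a hyperplane}

A set of hyperplanes in $\R^d$ is \emph{simple} if any $k\le d$ of them meet in a flat of dimension $d-k$ and no $d+1$ have a common point. The hyperplanes divide $\R^d$ into relatively open faces. Faces of dimension $0$, $1$, $2$ and $d$ are called vertices, edges, polygons and cells. They need not be bounded.

\begin{definition}
Let $H\cup\{h\}$ be simple, with $h\notin H$. A face $F$ of $H$ is \emph{visible} from $h$ if some point of $h$, called a \emph{witness}, lies strictly on the same side as $F$ of every member of $H$ that does not contain $F$.
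\end{definition}

A witness can be moved slightly within $h$ so that it lies in a cell. Thus the visible faces are exactly the faces of the cells that meet $h$.

\begin{lemma}\label{zone}
If $|H|=m$, then at most $24^d\binom m{d-1}$ vertices of $H$ are visible from $h$.
\end{lemma}

\begin{proof}
We use induction on $d$ and may assume $m\ge d$. Regard $h$ as horizontal. By simplicity, no edge is horizontal. For $d=1$, at most two vertices are visible.

\emph{The plane.} Exactly $m+1$ cells meet $h$, and each has at most one highest and one lowest vertex. At any other vertex $v$ of such a cell $C$, one edge of $C$ heads toward $h$, along a line $\ell$, and the other heads away from $h$, along a line $g$. Let $h'$ be the closed half-line of $h$ on the same side of $\ell$ as $C$. On that side $g$ moves away from $h$, so $g$ misses $h'$. Hence $g$ separates $h'$ from the part of $\ell$ beyond $v$, and no cell meeting $h'$ touches that part. So $v$ is determined by $\ell$, by $h'$, and by its side of $h$. This gives at most $2(m+1)+4m\le24^2m$ visible vertices.

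\emph{From vertices to polygons.} Let $d\ge3$, and let $p(m)$ be the largest possible number of visible polygons. A visible vertex $v$ belongs to a cell that meets $h$. Any two of the $d$ edges of this cell at $v$ span a visible polygon. Among any three of these edges, two both rise or both fall, so at least a third of the $\binom d2$ pairs do. For such a pair, $v$ is the unique lowest or highest vertex of the polygon. Each polygon is counted at most twice in this way, so
\begin{equation}\label{vp}
\#\{\text{visible vertices}\}\le\frac{12\,p(m)}{d(d-1)}.
\end{equation}

\emph{Counting polygons.} Fix $g\in H$. Each visible polygon not contained in $g$ lies in a visible polygon $F$ of $H\setminus\{g\}$, and $g$ cuts $F$ into at most two pieces. If there are two and both are visible, the segment joining their witnesses crosses $g$. The crossing point is a witness that the edge $F\cap g$ is visible from $h\cap g$, in the simple arrangement of $m-1$ hyperplanes induced on $g$.

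In that arrangement every visible edge has a visible endpoint, and every vertex is an endpoint of $2(d-1)$ edges. By induction there are at most $b\binom{m-1}{d-2}$ visible edges, where $b=2(d-1)24^{d-1}$. Each polygon is contained in exactly $d-2$ members of $H$, so summing over $g$ gives
\[
(m-d+2)\,p(m)\le m\,p(m-1)+m\,b\binom{m-1}{d-2}.
\]
Divide by $(m-d+2)\binom m{d-2}=m\binom{m-1}{d-2}$. We find that the ratio $p(m)/\binom m{d-2}$ grows by at most $b$ at each step. At $m=d-1$ it is at most $2\le b$. Therefore
\[
p(m)\le b\,(m-d+2)\binom m{d-2}=b\,(d-1)\binom m{d-1},
\]
and \eqref{vp} completes the induction.
\end{proof}

\subsection{The probability that a vertex is visible}

Take a simple set of $N\ge d$ hyperplanes, listed in uniformly random order. For a set $B$ of $d$ of them, let $v_B$ be their common point, and let $h_1,\dots,h_{N-d}$ be the other hyperplanes in the order listed. Let $X_B$ be the number of indices $k$ for which $v_B$ is visible from $h_k$ as a vertex of $B\cup\{h_1,\dots,h_{k-1}\}$.

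\begin{lemma}\label{prob}
If $B$ is chosen uniformly and independently of the order, then $\E[X_B]\le 24^d\,d\,(1+\ln N)$.
\end{lemma}

\begin{proof}
Condition on $h_k$ and on the unordered set $B\cup\{h_1,\dots,h_{k-1}\}$, which has $m=d+k-1$ members. By symmetry, $B$ is equally likely to be any $d$ of them. By Lemma~\ref{zone}, $v_B$ is visible from $h_k$ with probability at most
\[
24^d\binom m{d-1}\Big/\binom md=\frac{24^d\,d}{k}.
\]
Now sum over $k$.
\end{proof}

\begin{theorem}\label{main}
Assume \textbf{A1--2}, and let $a=355^d$. The algorithm of Figure~\ref{alg} satisfies
\[
\E_\U[M_n]\le 2da\log_2n.
\]
Moreover, if $\max_\sigma\pi_\sigma\le c/|\Sigma_{n,d}|$, then $\E_\pi[M_n]\le c\,\E_\U[M_n]$.
\end{theorem}

\begin{proof}
If $n<2d$, then $M_n\le N<2d^2$ and the bound holds. Let $n\ge2d$. Fix a reference $r_\sigma$ for every $\sigma\in\Sigma_{n,d}$. For the analysis only, perturb the $N$ bisectors into a simple set, so slightly that every $r_\sigma$ stays on the same side of each of them. The points $r_\sigma$ still lie in distinct cells. Assign to each $\sigma$ a vertex $v_B$ of its cell. At most $2^d$ rankings receive the same vertex.

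Suppose the algorithm, run on $\sigma$, requests the label of a hyperplane $h\notin B$. Then some ranking $\tau$ agrees with $\sigma$ on all earlier hyperplanes and disagrees on $h$. The segment from $r_\sigma$ to $r_\tau$ crosses $h$ at a point on the same side as $r_\sigma$ of every earlier hyperplane. Since $v_B$ is on the same side as $r_\sigma$ of every hyperplane outside $B$, this point is a witness for $v_B$. Hence $M_n(\sigma)\le d+X_B$.

Summing over $\sigma$ and applying Lemmas~\ref{prob} and~\ref{count},
\[
\E_\U[M_n]\ \le\ \frac{2^d\binom Nd}{|\Sigma_{n,d}|}\Big(d+24^d\,d\,(1+\ln N)\Big)\ \le\ (2e^2)^d\cdot 2d\cdot24^d\log_2n.
\]
The first assertion follows because $48e^2<355$. The second follows by comparing the two expectations term by term, since $M_n\ge0$.
\end{proof}

For large $n$, Theorems~\ref{lower} and~\ref{main} place the optimal average cost on the hardest configuration between $\Omega(d^2\log n)$ and $2^{O(d)}\log n$. We leave open whether $O(d^2\log n)$ is attainable.

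\appendix
\section{Appendix}

\subsection{General position}\label{generic}

For a given set of $d$ disjoint pairs, the condition of Section~\ref{geometry} says that finitely many determinants are nonzero. These are polynomials in the coordinates of the objects, and none vanishes identically. To see this, place the $k$th pair at $\pm k e_k$, where $e_k$ is the $k$th unit vector, and place the other objects at distinct distances greater than $d$ from the origin. So the condition holds outside a proper algebraic subset of configurations.

Theorem~\ref{main} uses general position only through the size of $\Sigma_{n,d}$. It therefore holds for every configuration with the generic number of rankings, which is the number used in \cite{jn}.

\subsection{Proof of Theorem~\ref{lower}}\label{lowerproof}

\begin{proof}
\emph{A family of rankings.} A \emph{pattern} is a set of pairs $(i,z)$ with $1\le i<z\le n$, in which any two entries, in the same pair or not, differ by at least $2$. Call the second entries \emph{turns}, and put $\varepsilon_j=(-1)^{\#\{\text{turns }z>j\}}$. Give an object $j$ that is not a turn the score $\varepsilon_j\,j$. Give the turn $z$ of a pair $(i,z)$ the score $\varepsilon_i\,(i+\frac12)$. Rank the objects by increasing score.

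An object $j$ that is not a turn is ranked first or last among $1,\dots,j$. The turn $z$ of a pair $(i,z)$ has immediate neighbors $i$ and $i+1$, both smaller than $z$. Hence the ranking determines the pattern.

\emph{Realizing the patterns with $d$ pairs.} Let $u_j=(1,j,\dots,j^{d-1})$ and $\theta_j=K^ju_j$, with $K$ large. A reference $r$ ranks the objects by
\[
f_j=\|\theta_j-r\|^2-\|r\|^2=K^{2j}\|u_j\|^2-K^jP(j),
\]
where $P(j)=2\langle r,u_j\rangle$ can be any polynomial of degree less than $d$. Fix a pattern with $d$ pairs, let $y$ be its largest turn, and write $P=K^y\|u_y\|^2L$. The $d$ equations $f_z=f_i$ become
\[
L(z)-K^{i-z}L(i)=\frac{K^{z-y}\|u_z\|^2-K^{2i-z-y}\|u_i\|^2}{\|u_y\|^2}.
\]
As $K\to\infty$, they tend to the interpolation conditions $L(y)=1$ and $L(z)=0$ for the other turns. So for large $K$ the system is nonsingular, and its solution tends to $L_0(x)=\prod_{z\ne y}\frac{x-z}{y-z}$. For $j$ not a turn, this gives
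\[
f_j\sim-K^{j+y}\|u_y\|^2L_0(j)\quad(j<y),\qquad f_j\sim K^{2j}\|u_j\|^2\quad(j>y).
\]
On these objects, $f_j$ has sign $\varepsilon_j$ and $|f_j|$ increases with $j$. By nonsingularity, a small move of $r$ gives each difference $f_z-f_i$ the sign $\varepsilon_i$. This realizes the ranking of the pattern.

One $K$ serves for all of the finitely many patterns. Their rankings survive a small perturbation of the objects into general position.

\emph{Groups of similar rankings.} Fix $d$ and let $n\to\infty$. A \emph{group} is specified by an integer $2\le g\le\sqrt n$, a \emph{base} pattern with $d-2$ pairs, and an ordered pair of indices $i,i'\le n/2$. We require the entries of the base, together with $i$ and $i'$, to be pairwise more than $\sqrt n$ apart. For each $g$, the number of groups is
\[
(1-o(1))\,\frac{N^{d-2}}{(d-2)!}\cdot\frac{n^2}4 .
\]
The members of a group are obtained by adding the pairs $(i,s)$ and $(i',s+g)$ to the base. Here $n/2<s\le n-g$, and the interval $[s,s+g]$ must be more than $\sqrt n$ away from the other $2d-2$ entries. A group thus has $S=(\frac12-o(1))n$ members, uniformly over groups. Different groups are disjoint, because $s$ and $s+g$ are the only two entries of a member within $\sqrt n$ of each other.

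\emph{The cost of a group.} A member and its base give the same score to every object outside $[s,s+g]$. So on any one query, at most $2(g+1)\le3g$ members disagree with the base. Fix the algorithm's random choices, and answer its first $\lfloor S/(6g)\rfloor$ queries according to the base. At least $S/2\ge2$ members agree with all these answers. The algorithm cannot yet stop on any of them, so each costs more than $S/(6g)$ queries. The total cost of the group is therefore at least $S^2/(12g)=(1-o(1))\,n^2/(48g)$.

Summing over all groups gives
\[
\sum_{\sigma}M_n(\sigma)\ \ge\ (1-o(1))\,\frac{N^{d-2}}{(d-2)!}\cdot\frac{n^4}{192}\sum_{2\le g\le\sqrt n}\frac1g\ =\ (1-o(1))\,\frac{N^d\ln n}{96\,(d-2)!}.
\]
Any $N$ hyperplanes in $\R^d$ form at most $\sum_{k\le d}\binom Nk=(1+o(1))N^d/d!$ cells. Hence
\[
\E_\U[M_n]\ge(1-o(1))\,\frac{d(d-1)}{96}\ln n. \qedhere
\]
\end{proof}

The cells used in this proof also survive a small perturbation of the bisectors themselves. The same lower bound therefore holds for learning a uniformly random cell of a suitable simple arrangement of $N$ hyperplanes, which is the setting of \cite{kumar}.

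\end{document}
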